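# Learning Cause-Effect Inference from Samples of Size Eight

Claude

*Autonomous unpublished manuscript*

## Abstract

Lopez-Paz et al. (2015) learn to infer causal direction from many labelled samples, each drawn from a different distribution. Their guarantees require every sample to grow. We ask how small the samples can be before there is nothing left to learn. For nonparametric additive noise models, under two regularity conditions, the threshold is exactly eight observations. The law of a sample of size eight determines whether almost every underlying distribution has additive noise in a given direction. The cause distribution, the mechanism and the noise may all change from sample to sample, with arbitrary dependence between them. With seven observations, the sample can be independent of its label even though every pair is identifiable. If either regularity condition is dropped, no fixed size suffices. We also give a consistent kernel statistic, show that no fixed rule beats chance on all continuous problems, and prove that the threshold stays at eight for any number of variables.

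## 1 Introduction

Many data collections consist of a large number of units, such as patients or firms, each observed only a few times. Each unit may have its own distribution of causes, its own mechanism and its own noise. Lopez-Paz et al. (2015) proposed a framework that fits such data. A *Mother distribution* draws a bivariate distribution $P_i$ and a label $l_i$ giving its causal direction. The learner sees $l_i$ and a sample $S_i$ of $n_i$ points from $P_i$, for $1\le i\le n$. Their excess risk bound contains terms of order $\sqrt{\log n/n_i}$, so it does not vanish when the sample sizes are bounded.

Is there a fixed sample size at which the samples must carry information about the label, whatever the Mother distribution? We study this question for additive noise models. Write $P\in\mathcal A_\to$ if $Y-f(X)$ is independent of $X$ for some Borel function $f$, and define $\mathcal A_\leftarrow$ by exchanging $X$ and $Y$. Call $P$ *identifiable* if it belongs to exactly one of these sets.

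At first sight no fixed size should work. Any $N$ points with distinct coordinates lie on the graph of a smooth function of $x$, and also on the graph of a smooth function of $y$. Nor can one pool the samples to fit a regression, since no two of them need share a mechanism.

### 1.1 Prior Art

Identifiability of a single additive noise model from its full distribution was studied by Hoyer et al. (2009) and Peters et al. (2011, 2014). Montagna et al. (2024) relate this theory to the behaviour of trained causal classifiers.

Results for heterogeneous data usually restrict how the distributions vary. Invariant prediction (Peters et al., 2016) keeps a mechanism fixed. Hu et al. (2018) treat finitely many additive noise mechanisms that share one cause distribution and one noise distribution.

Two results are closest to ours. Guo et al. (2023) identify the direction from two observations per environment. They need no additivity, but assume that the cause distribution and the mechanism are drawn independently. Vandermeulen and Scott (2019) show that any mixture of $m$ distributions is determined by groups of $2m$ observations, and that $2m$ is optimal. This settles our question for finitely supported Mother distributions, with a sample size that grows with $m$. We remove both the independence assumption and the dependence on $m$.

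Several of our tools have precedents:

- Panel econometrics conditions on tied covariates (Evdokimov, 2010; Hoderlein and White, 2012).
- Squared discrepancies are written as expectations over a fixed number of observations by Hoeffding (1948) and Gretton et al. (2012).
- The theory of higher-order autocorrelations recovers a measure up to translation, and shows how spectral gaps obstruct this (Adler and Konheim, 1962; Jaming and Kolountzakis, 2003).
- Shah and Peters (2020) prove impossibility by hiding information at fine scales.
- Finite exchangeable laws are signed mixtures of product laws (see Janson et al., 2016).

### 1.2 Our Contribution

We show that eight observations suffice for every regular Mother distribution (Theorem 2) and that seven do not (Theorem 4). Sufficiency rests on a symmetry of four observations that characterizes additive noise and involves neither the mechanism nor the noise law. The lower bound is an exact construction, based on the nonexistence of a certain nonnegative polynomial of degree seven.

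These results also give a reason to learn the inference rule. Each regular Mother distribution on identifiable pairs has a rule that beats chance from eight points. For continuous variables, however, no rule does so for all of them, at any fixed sample size (Theorem 5).

Section 2 develops the symmetry and its kernel embedding. Section 3 gives the threshold, learning rates and counterexamples. Section 4 treats more than two variables. Proofs are in Appendix B, and Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $\lambda$ | Lebesgue measure (continuous case) or counting measure on the integer lattice (discrete case) |
| $p_X$, $\kappa(P)$ | $\lambda$-density of $X$, and $\int p_X^2\,d\lambda$ |
| $P_x$, $\varphi_x$ | Law and characteristic function of $Y$ given $X=x$ |
| $\Pi$, $\Pi^{(N)}$ | A distribution over distributions $P$, and $\int P^{\otimes N}d\Pi(P)$ |
| $\mathscr M$, $\Pi_\pm$ | Mother distribution, and law of $P$ given the label $\pm1$ |
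| $R_N^*$ | Bayes error from one sample of size $N$ |

*Table 1: Notation.*

## 2 Kernel Mean Embeddings of Tied Observations

In this section $X$ may be a vector. Suppose that $\kappa(P)<\infty$. Two draws from $P$ that share their value of $X$ are described by the measure
$$T_P(dx,dy,dy')=p_X(x)^2\,\lambda(dx)\,P_x(dy)\,P_x(dy'),$$
which has mass $\kappa(P)$.

Exact ties have probability zero in the continuous case, so we approximate them. For $j\ge0$, set $K_j(x,x')=1/\lambda(C)$ if $x$ and $x'$ lie in the same half-open dyadic cube $C$ of side $2^{-j}$, and $K_j(x,x')=0$ otherwise. In the discrete case, $K_j(x,x')=\mathbf 1_{x=x'}$. Write $z=(x,y)$, and let $T_{P,j}$ be the image of $K_j(x_1,x_2)P(dz_1)P(dz_2)$ under $(z_1,z_2)\mapsto(x_1,y_1,y_2)$.

**Lemma 1.** *Let $X$ and $Y$ be random vectors with $\kappa(P)<\infty$. Then $T_{P,j}$ has mass at most $\kappa(P)$ and converges weakly to $T_P$.*

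*Proof.* See Section B.1. ∎

Now let $Y$ be scalar. Take two responses $y_1,y_2$ at $x$ and two responses $y_3,y_4$ at $x'$, and form
$$w=(y_1-y_2,\;\;y_3-y_4,\;\;y_1+y_2+y_3+y_4).$$
Under additive noise, the mechanism cancels from the first two coordinates and enters the third as $f(x)+f(x')$. The law of $w$ is therefore unchanged when $x$ and $x'$ are exchanged.

To measure departures from this symmetry, let $k(u,u')=e^{-\|u-u'\|^2}$, with reproducing kernel Hilbert space $\mathcal H_k$. Its mean embedding is injective on probability measures (Sriperumbudur et al., 2010). Define
$$\Phi(x,x',w)=k\big((x,x',w),\cdot\big)-k\big((x',x,w),\cdot\big),$$
so that $\|\Phi\|_{\mathcal H_k}^2\le2$, and
$$\Delta(P)=\Big\|\iint\Phi(x,x',w)\,T_P(dx,dy_1,dy_2)\,T_P(dx',dy_3,dy_4)\Big\|_{\mathcal H_k}^2 .$$
The vector inside the norm involves four observations, so its square involves eight. Put
$$U_j(z_1,\dots,z_4)=K_j(x_1,x_2)K_j(x_3,x_4)\,\Phi(x_1,x_3,w),$$
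$$h_j(z_1,\dots,z_8)=\big\langle U_j(z_1,\dots,z_4),\,U_j(z_5,\dots,z_8)\big\rangle_{\mathcal H_k},$$
and $\Delta_j(P)=\int h_j\,dP^{\otimes8}$. Each $h_j$ is bounded and takes four evaluations of $k$ to compute.

**Theorem 1.** *Assume $\kappa(P)<\infty$.*

1. *We have $0\le\Delta_j(P)\le2\kappa(P)^4$ and $\Delta_j(P)\to\Delta(P)$.*
2. *If $P\in\mathcal A_\to$, then $\Delta(P)=0$.*
3. *If $\Delta(P)=0$ and, for $P_X$-almost every $x$, the function $\varphi_x$ vanishes on no open interval, then $P\in\mathcal A_\to$.*

*Proof.* See Section B.2. ∎

## 3 A Theory of Causal Inference from Small Samples

We return to scalar $X$ and $Y$, in the following setting.

1. The Mother distribution $\mathscr M$ draws a label $l\in\{-1,+1\}$ uniformly, and then draws $P\sim\Pi_l$. We assume $\Pi_+(\mathcal A_\to)=\Pi_-(\mathcal A_\leftarrow)=1$.
2. We observe $S\sim P^{\otimes N}$. Given the label, $S$ has law $\Pi_l^{(N)}$.
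3. A *rule* is a Borel function $g(S)\in[0,1]$, the probability of answering "$X\to Y$". Its error is $R_{\mathscr M}(g)$. The least possible error is
$$R_N^*=\tfrac12-\tfrac14\big\|\Pi_+^{(N)}-\Pi_-^{(N)}\big\|_1,$$
where $\|\nu\|_1$ is the total mass of $|\nu|$.

Call $\Pi$ *regular* if it satisfies two conditions.

- **(R1)** Almost surely both marginals of $P$ have $\lambda$-densities, and $\mathbb E_\Pi\big[\|p_X\|_2^8+\|p_Y\|_2^8\big]<\infty$.
- **(R2)** Almost surely, for $P_X$-almost every $x$, the function $\varphi_x$ vanishes on no open interval. The same holds with $X$ and $Y$ exchanged.

Call $\mathscr M$ regular if $\Pi_+$ and $\Pi_-$ are.

Condition (R1) holds when the marginal densities are uniformly bounded, and is automatic in the discrete case. Condition (R2) holds if each $P$ satisfies $\mathbb E_Pe^{c(|X|+|Y|)}<\infty$ for some $c=c(P)>0$, because the conditional characteristic functions are then analytic. Neither condition asks for continuous mechanisms.

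### 3.1 Eight Observations Suffice

**Theorem 2.** *For every regular $\Pi$, the limit*
$$D_\to(\Pi)=\lim_{j\to\infty}\int h_j\,d\Pi^{(8)}$$
*exists and equals $\mathbb E_\Pi\Delta(P)$. It is zero if and only if $\Pi(\mathcal A_\to)=1$.*

*Consequently, $R_8^*<1/2$ for every regular Mother distribution under which $P$ is identifiable with positive probability.*

*Proof.* See Section B.3. ∎

The first statement does not assume that $\Pi$ consists of additive noise models. It therefore also separates such models from confounded pairs that admit none.

By the second statement, a universally consistent classifier on $\mathbb R^{16}$ (Stone, 1977), trained on enough labelled samples of size eight, beats chance. Passing to empirical mean embeddings, as Lopez-Paz et al. do, leaves $R_8^*$ unchanged, because a characteristic embedding determines the sample up to order.

The next result is quantitative. Write $\beta_j(\Pi)=|\mathbb E_\Pi[\Delta_j-\Delta]|$, which tends to zero by Theorem 2.

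**Theorem 3.** *Let $\Pi$ be regular with $\mathbb E_\Pi\kappa^4\le B$. Let $S_1,\dots,S_n$ be independent with law $\Pi^{(8)}$, and put $\hat D_\to=\frac1n\sum_ih_j(S_i)$.*

1. *With probability at least $1-\delta$,*
$$|\hat D_\to-D_\to(\Pi)|\le\beta_j(\Pi)+2^{2j+1}\sqrt{\frac{B}{n\delta}} .$$
2. *In the discrete case $\beta_j(\Pi)=0$. In the continuous case, suppose that almost every $P$ has a density with $\int|p(x,y)-p(x',y)|\,dy\le L|x-x'|^\alpha$. Then $\beta_j(\Pi)\le8LB^{3/4}2^{-\alpha j}$.*
3. *Let $\mathscr M$ be regular with $\mathbb E_{\Pi_\pm}\kappa^4\le B$, and put $D=D_\to(\Pi_-)$. If $\beta_j(\Pi_\pm)\le D/4$, then*
$$R_8^*\le\frac12-\frac{D^2}{2^{4j+7}B}.$$

*Proof.* See Section B.4. ∎

The estimation rate is thus $n^{-1/2}$ in the discrete case, and $n^{-\alpha/(2\alpha+4)}$ under the Hölder condition.

The advantage over chance from a single sample may be small. When many samples share one unknown direction, that direction can be recovered consistently and without labels. Define $\hat D_\leftarrow$ by exchanging the variables, and choose the direction with the smaller statistic. Suppose that $\Pi$ is regular and gives positive probability to identifiable pairs. If $j\to\infty$ and $16^j/n\to0$, Theorems 2 and 3 show that the choice is correct with probability tending to one.

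### 3.2 Seven Observations Do Not

**Theorem 4.** *In both the discrete and the continuous case, there is a regular Mother distribution under which $P$ is almost surely identifiable and $R_7^*=1/2$. In the discrete case each cause takes four values and each noise takes two. In the continuous case the joint densities are smooth and uniformly bounded, and each has compact support.*

*Proof.* See Section B.5. ∎

Under this Mother distribution, a sample of at most seven points is independent of its label. No choice of features and no amount of training data can help. The construction uses the block structure found in reversible discrete models (Peters et al., 2011).

### 3.3 No Rule Serves All Mother Distributions

In the discrete case one fixed rule works. Let $h_0^\leftarrow$ be $h_0$ with the variables exchanged. By Theorem 1, the rule $g=\frac12+\frac18(h_0^\leftarrow-h_0)$ beats chance on every identifiable pair satisfying (R2).

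The continuous case is different. Let $\mathcal S_+$ be the set of laws of $(X,f(X)+E)$ where

- $X$ is a finite mixture of nondegenerate Gaussians;
- $f$ is a nonzero, compactly supported cubic spline with equally spaced knots;
- $E$ is a centred nondegenerate Gaussian, independent of $X$.

This class is modelled on the simulator of Lopez-Paz et al. (2015, Section 5.1). Let $\mathcal S_-$ be its image under exchange of the variables. All these laws are identifiable (Lemma 3). They have exponential moments and bounded marginal densities, so any finitely supported Mother distribution on them is regular.

**Theorem 5.** *Fix $N$, a rule $g$, a number $\eta>0$, and a Mother distribution $\mathscr M$ whose pairs have joint Lebesgue densities. There is a Mother distribution $\mathscr M'$, supported on one element of $\mathcal S_+$ and one of $\mathcal S_-$, such that*
$$R_{\mathscr M'}(g)\ge1-R_{\mathscr M}(g)-\eta .$$

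*Proof.* See Section B.6. ∎

A rule that beats chance on one such problem is therefore worse than chance on another.

### 3.4 Neither Regularity Condition Can Be Dropped

**Theorem 6.** *For every $N$, there are Mother distributions of each of the following kinds under which $P$ is almost surely identifiable and $R_N^*=1/2$.*

1. *The measures $\Pi_\pm$ are supported on countable subsets of $\mathcal S_\pm$. In particular, (R2) holds.*
2. *The marginal densities are uniformly bounded and every $P$ has finite moments of all orders. In particular, (R1) holds. This is possible in both the discrete and the continuous case.*

*Proof.* See Section B.7. ∎

## 4 Extensions to More Than Two Variables

Let $G$ be a directed acyclic graph on $\{1,\dots,d\}$. Write $P\in\mathcal A_G$ if $X_v=f_v(X_{\mathrm{pa}(v)})+E_v$ for all $v$, with jointly independent noises. Call $\Pi$ regular if the bound in (R1) holds for the marginal of every nonempty proper subset of the variables, and (R2) holds for each variable given each nonempty subset of the others. Uniformly bounded marginal densities and exponential moments again suffice.

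**Theorem 7.** *For every $d\ge2$, among regular $\Pi$, the law $\Pi^{(8)}$ determines the set $\{G:\Pi(\mathcal A_G)=1\}$. The law $\Pi^{(7)}$ does not.*

*Proof.* See Section B.8. ∎

Suppose that all units share a graph $G$, and that with positive probability $P\in\mathcal A_H$ holds only for supergraphs $H$ of $G$. Then $G$ is the smallest element of this set. It is thus identified from eight observations per unit, whatever the number of variables or parents.

## 5 Future Work

Three questions remain open. First, the distributions in Theorem 4 have disconnected supports, and the threshold may be lower for subclasses such as smooth positive densities or Gaussian noise. Second, we have not shown that the exponent in (R1) or the rates in Theorem 3 are optimal. Third, we do not know the thresholds for location-scale and post-nonlinear models.

## A Measurability Considerations

We give the set of probability measures the Borel σ-algebra of the weak topology, and complete each $\Pi$. For bounded Borel $h$, the map $P\mapsto\int h\,dP^{\otimes N}$ is Borel. By Lemma 1 and Theorem 1, $\kappa$ and $\Delta$ are almost sure limits of such maps under any regular $\Pi$, so they are measurable. The set $\mathcal A_\to$ agrees with $\{\Delta=0\}$ up to a null set. All the Mother distributions that we construct have countable support.

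## B Proofs

### B.1 Lemma 1

Let $A_ju(x)=\int K_j(x,x')u(x')\,\lambda(dx')$. These dyadic averaging operators are contractions of $L^2(\lambda)$ and converge strongly to the identity. The mass of $T_{P,j}$ is $\int p_X\,A_jp_X\,d\lambda\le\kappa(P)$.

Put $u_t(x)=p_X(x)\varphi_x(t)$, which lies in $L^2(\lambda)$. The Fourier transform of $T_{P,j}$ at $(s,t,t')$ is
$$\int e^{i\langle s,x\rangle}\,u_t\,A_ju_{t'}\,d\lambda\;\longrightarrow\;\int e^{i\langle s,x\rangle}\,u_t\,u_{t'}\,d\lambda .$$
The limit is the transform of $T_P$. Lévy's continuity theorem gives weak convergence. ∎

### B.2 Theorem 1

**Part 1.** By independence, $\Delta_j(P)=\|\mathbb E_PU_j\|^2\ge0$. Both $\Delta_j(P)$ and $\Delta(P)$ are integrals of the same continuous function, an inner product of two values of $\Phi$, against $T_{P,j}^{\otimes4}$ and $T_P^{\otimes4}$ respectively. This function is bounded by 2 in absolute value. The bound and the convergence follow from Lemma 1.

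**A reformulation.** By injectivity of the embedding, $\Delta(P)=0$ if and only if the image of $T_P\otimes T_P$ under $(x,x',w)$ is invariant under $x\leftrightarrow x'$. Its $(x,x')$-marginal is symmetric and equivalent to $P_X\otimes P_X$. Invariance therefore means that, for almost every $(x,x')$, the conditional laws of $w$ at $(x,x')$ and at $(x',x)$ agree.

The conditional characteristic function of $w$ at $(a,b,c)$ is
$$\varphi_x(c+a)\,\varphi_x(c-a)\,\varphi_{x'}(c+b)\,\varphi_{x'}(c-b).$$
Hence $\Delta(P)=0$ if and only if, for almost every $(x,x')$,
$$\varphi_x(t_1)\varphi_x(t_2)\varphi_{x'}(t_3)\varphi_{x'}(t_4)=\varphi_{x'}(t_1)\varphi_{x'}(t_2)\varphi_x(t_3)\varphi_x(t_4)\tag{1}$$
whenever $t_1+t_2=t_3+t_4$.

**Part 2.** If $\varphi_x(t)=e^{itf(x)}\psi(t)$, both sides of (1) equal $e^{i(t_1+t_2)(f(x)+f(x'))}\prod_{r=1}^4\psi(t_r)$.

**Part 3.** By Fubini's theorem, fix $x'$ such that (1) holds for almost every $x$ and the open set $O=\{\varphi_{x'}\ne0\}$ is dense. Note that $0\in O$. Fix an $x$ for which (1) holds.

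Taking $(t_1,\dots,t_4)=(t,-t,0,0)$ gives $|\varphi_x|=|\varphi_{x'}|$. So $\chi_0=\varphi_x/\varphi_{x'}$ is continuous and has modulus one on $O$.

For any real $t$, the set $O\cap(t-O)$ is nonempty. Choose $u$ in it and put
$$\chi(t)=\chi_0(u)\,\chi_0(t-u).$$
By (1), this does not depend on $u$. Holding $u$ fixed while $t$ varies shows that $\chi$ is continuous. Taking $u=0$ shows that $\chi=\chi_0$ on $O$.

By definition, $\chi(s+t)=\chi(s)\chi(t)$ for $s,t\in O$, and by continuity this holds for all $s,t$. Thus $\chi(t)=e^{itf(x)}$ for a real number $f(x)$. It follows that $\varphi_x(t)=e^{itf(x)}\varphi_{x'}(t)$ for all $t$.

The formula $f(x)=\lim_m m\arg\big(\varphi_x(1/m)/\varphi_{x'}(1/m)\big)$ shows that $f$ can be taken Borel. The law of $Y-f(X)$ given $X=x$ is $P_{x'}$ for almost every $x$, so $P\in\mathcal A_\to$. ∎

### B.3 Theorem 2

We have $\int h_j\,d\Pi^{(8)}=\mathbb E_\Pi\Delta_j$. By (R1), $2\kappa^4=2\|p_X\|_2^8$ is integrable. Theorem 1 and dominated convergence give the limit $\mathbb E_\Pi\Delta$. Since $\Delta\ge0$, the limit vanishes exactly when $\Delta=0$ almost surely. By (R2) and Theorem 1, this is equivalent to $\Pi(\mathcal A_\to)=1$.

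Suppose that $R_8^*=1/2$. Then $\Pi_+^{(8)}=\Pi_-^{(8)}$, so $D_\to(\Pi_-)=D_\to(\Pi_+)=0$ and $\Pi_-(\mathcal A_\to)=1$. Exchanging the variables gives $\Pi_+(\mathcal A_\leftarrow)=1$. Thus $P$ is almost surely not identifiable. ∎

### B.4 Theorem 3

**Part 1.** We have $K_j^2\le2^jK_j$, and the four factors $K_j$ in $h_j$ involve disjoint pairs of observations. Hence
$$\int h_j^2\,d\Pi^{(8)}\le4\cdot2^{4j}\,\mathbb E_\Pi\kappa^4\le2^{4j+2}B.\tag{2}$$
Apply Chebyshev's inequality.

**Part 2.** In the discrete case $T_{P,j}=T_P$. In the continuous case these measures have densities $p(x,y)\,A_jp(x,y')$ and $p(x,y)\,p(x,y')$, where $A_j$ averages over $x$. So $\|T_{P,j}-T_P\|_1\le L2^{-\alpha j}$. Telescoping the fourfold products gives $|\Delta_j-\Delta|\le2\cdot4\kappa^3L2^{-\alpha j}$. Finally, $\mathbb E_\Pi\kappa^3\le B^{3/4}$.

**Part 3.** Let $\nu=\Pi_-^{(8)}-\Pi_+^{(8)}$. Since $D_\to(\Pi_+)=0$, we have $\int h_j\,d\nu\ge D/2$. By Cauchy–Schwarz and (2),
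$$D^2/4\le\|\nu\|_1\int h_j^2\,d|\nu|\le2^{4j+3}B\,\|\nu\|_1 .$$
Substitute this into $R_8^*=\frac12-\frac14\|\nu\|_1$. ∎

### B.5 Theorem 4

Let $\Theta$ be the set of probability vectors $\theta\in(0,1)^4$. Put $q(\theta)=\theta_1\theta_4-\theta_2\theta_3$ and $V=\{\theta\in\Theta:q(\theta)=0\}$. For $(s,t)\in\mathbb Z^2$, define a law on $\mathbb Z$ by
$$a_{s,t,\theta}=\theta_1\delta_{2s}+\theta_2\delta_{2s+2}+\theta_3\delta_{2t+1}+\theta_4\delta_{2t+3}.$$
Its normalized restrictions to the even and to the odd integers are translates of each other exactly when $\theta\in V$.

**Lemma 2.** *There are countably supported probability distributions $\Lambda$ on $\{a_{s,t,\theta}:\theta\notin V\}$ and $\Lambda'$ on $\{a_{s,t,\theta}:\theta\in V\}$ such that $\Lambda^{(7)}=\Lambda'^{(7)}$.*

*Proof.* Let $I$ be the set of $m\in\mathbb Z_{\ge0}^4$ with $m_1+\dots+m_4=7$. Seven draws from $a_{s,t,\theta}$ produce the counts $m$ with probability $\binom7m\theta^m$, where $\binom7m$ is the multinomial coefficient.

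Different triples $(s,t,m)$ can describe the same unordered sample. For example, if all even draws coincide, they could have come from the left atom or from the right one. Accordingly, consider the equivalence relation on $I$ generated by
$$(r,0,m_3,m_4)\sim(0,r,m_3,m_4),\qquad(m_1,m_2,r,0)\sim(m_1,m_2,0,r).$$
For each class $c$, put $F_c(\theta)=\sum_{m\in c}\theta^m$, and let $F=(F_c)_c$.

*Step 1: if $H=\sum_c\tau_cF_c$ is nonnegative on $\Theta$ and zero on $V$, then $H=0$.*

By homogeneity, $H$ is nonnegative on the open positive orthant and vanishes at its points with $q=0$. The rational function $H(\theta_1,\theta_2,\theta_3,\theta_2\theta_3/\theta_1)$ is then identically zero, so the irreducible polynomial $q$ divides $H$. Since $q$ changes sign at each of these points, $H/q$ vanishes there too. Thus $H=q^2Q$, with $Q$ homogeneous of degree three.

The definition of the classes gives
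$$H(u,0,\theta_3,\theta_4)=H(0,u,\theta_3,\theta_4),\qquad H(\theta_1,\theta_2,u,0)=H(\theta_1,\theta_2,0,u).$$
After cancelling $u^2$, these identities read
$$\theta_4^2\,Q(u,0,\theta_3,\theta_4)=\theta_3^2\,Q(0,u,\theta_3,\theta_4),\qquad\theta_2^2\,Q(\theta_1,\theta_2,u,0)=\theta_1^2\,Q(\theta_1,\theta_2,0,u).$$
So every monomial of $Q$ obeys the following rules.

| If it omits | $\theta_1$ | $\theta_2$ | $\theta_3$ | $\theta_4$ |
|---|---|---|---|---|
| it is divisible by | $\theta_4^2$ | $\theta_3^2$ | $\theta_2^2$ | $\theta_1^2$ |

A cubic monomial omits some variable. Suppose that it omits $\theta_1$ or $\theta_2$; the other case is symmetric. It is then divisible by $\theta_3^2$ or $\theta_4^2$. It cannot also be divisible by $\theta_1^2$ or $\theta_2^2$, so it omits neither $\theta_3$ nor $\theta_4$. It must therefore be $\theta_3^2\theta_4$ or $\theta_3\theta_4^2$. These omit both $\theta_1$ and $\theta_2$, so they would have to be divisible by $\theta_3^2\theta_4^2$, which is impossible. Hence $Q=0$.

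*Step 2: matching up to translation.*

Let $C$ and $C'$ be the convex cones generated by $F(\Theta\setminus V)$ and $F(V)$. The $F_c$ are linearly independent forms of the same degree, so $C$ has nonempty interior.

Suppose that $C'$ does not meet this interior. Separation gives a nonzero linear functional $\tau$ that is nonnegative on $C$ and nonpositive on $C'$. Since $\Theta\setminus V$ is dense in $\Theta$, the polynomial $\sum_c\tau_cF_c$ is nonnegative on $\Theta$ and zero on $V$. This contradicts Step 1. So there is a point $v\in C'\cap\operatorname{int}C$.

Choose a finite set $J_0\subset\Theta\setminus V$ such that the vectors $(\theta^m)_{m\in I}$, $\theta\in J_0$, span $\mathbb R^I$. For small $\epsilon>0$ we have $v-\epsilon\sum_{\theta\in J_0}F(\theta)\in C$. Hence there are finite sets $J$ and $J'$, with $J_0\subseteq J\subset\Theta\setminus V$ and $J'\subset V$, and weights $\pi_\theta>0$, such that
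$$\sum_{\theta\in J}\pi_\theta F(\theta)=v=\sum_{\theta\in J'}\pi_\theta F(\theta).$$
Put $e_m=\sum_{\theta\in J'}\pi_\theta\theta^m-\sum_{\theta\in J}\pi_\theta\theta^m$. Then
$$\sum_{m\in c}e_m=0\quad\text{for every class }c.\tag{3}$$

*Step 3: exact matching.*

Put $\omega(s,t)=\rho^{|s|+|t|}$ with $0<\rho<1$, and
$$o(m)=\big(\mathbf 1_{m_1=0<m_2},\;\mathbf 1_{m_3=0<m_4}\big).$$
Triples $(s,t,m)$ that share the class of $m$ and the point $(s,t)+o(m)$ describe the same unordered sample.

By the spanning property, we can solve
$$\sum_{\theta\in J}\xi_{s,t,\theta}\,\theta^m=\big[\omega(s,t)-\omega\big((s,t)+o(m)\big)\big]\,e_m\qquad(m\in I)$$
using one linear right inverse that does not depend on $s,t,\rho$. Then $|\xi_{s,t,\theta}|\le c_0(\rho^{-1}-1)\,\omega(s,t)$ for a constant $c_0$. Take $\rho$ so close to 1 that $c_0(\rho^{-1}-1)<\min_{\theta\in J}\pi_\theta$.

Let $\Lambda$ give weight $\omega(s,t)\pi_\theta+\xi_{s,t,\theta}$ to $a_{s,t,\theta}$ for $\theta\in J$. Let $\Lambda'$ give weight $\omega(s,t)\pi_\theta$ to $a_{s,t,\theta}$ for $\theta\in J'$. Both are finite positive measures. Under $\Lambda'-\Lambda$, the triple $(s,t,m)$ receives mass
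$$\binom7m\,\omega\big((s,t)+o(m)\big)\,e_m .$$
These masses are absolutely summable. The multinomial coefficient is constant on each class. By (3), the masses therefore sum to zero over the triples with a given class and a given point $(s,t)+o(m)$.

So $\Lambda$ and $\Lambda'$ induce the same measure on unordered samples, and by exchangeability on ordered samples. In particular their total masses agree, and we normalize both. ∎

**The discrete Mother distribution.** Given two laws $a,b$ of the above form, let $P_{a,b}$ be $a\otimes b$ conditioned on the event $X\equiv Y\pmod2$. Let $\zeta(a,b)>0$ be the probability of this event.

Under $P_{a,b}$, the law of $Y$ given $X$ is the normalized restriction of $b$ to the parity class of $X$. Both parities have positive probability. Thus $P_{a,b}\in\mathcal A_\to$ exactly when the weight vector of $b$ lies in $V$. Likewise, $P_{a,b}\in\mathcal A_\leftarrow$ exactly when that of $a$ does.

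Let $\Pi_+$ and $\Pi_-$ be the laws of $P_{a,b}$ when $(a,b)$ is drawn proportionally to
$$\zeta(a,b)^7\,\Lambda(da)\,\Lambda'(db)\qquad\text{and}\qquad\zeta(a,b)^7\,\Lambda'(da)\,\Lambda(db),$$
respectively. Every pair is identifiable and correctly labelled.

The factor $\zeta^7$ cancels the normalization in $P_{a,b}^{\otimes7}$. By Lemma 2, both $\Pi_+^{(7)}$ and $\Pi_-^{(7)}$ then equal $\Lambda^{(7)}\otimes\Lambda^{(7)}$ conditioned on all seven parities agreeing. Hence $R_7^*=1/2$. Condition (R1) is automatic, and (R2) holds because the supports are finite.

**The continuous case.** Add to $X$ and to $Y$ independent variables with a fixed smooth density supported in $(0,1/2)$. The original integers are recovered as integer parts, so each conditional law is simply convolved with this density. Its characteristic function has isolated zeros. Two laws are therefore translates after convolution exactly when they were translates before, and identifiability and labels are preserved.

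The two laws of a sample of size seven remain equal. The new joint and marginal densities are smooth, compactly supported and uniformly bounded, so the Mother distribution is regular. ∎

### B.6 Theorem 5

Write $\gamma_\sigma$ for the $\mathcal N(0,\sigma^2)$ density.

**Lemma 3.** *Every element of $\mathcal S_+$ is identifiable. For every probability density $p$ on $\mathbb R^2$, every $N$ and every $\eta>0$, there is a finitely supported $\Pi$ on $\mathcal S_+$ with $\|\Pi^{(N)}-p^{\otimes N}\|_1<\eta$. The same statements hold for $\mathcal S_-$.*

*Proof.* Suppose that $P\in\mathcal S_+\cap\mathcal A_\leftarrow$. The conditional density of $X$ given $Y=y$ is continuous and proportional to $p_X(x)\gamma_\sigma(y-f(x))$. For some $y\ne y'$, these densities are translates of each other, say by $c$.

Since $f$ has compact support, $p_X(x+c)/p_X(x)$ is a positive constant for all large $|x|$. The Gaussian decay of $p_X$ forces $c=0$. Then $\gamma_\sigma(y-f(x))/\gamma_\sigma(y'-f(x))$ is constant in $x$. So $f$ is constant, hence zero, which is a contradiction.

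For the approximation, note that $\|p^{\otimes N}-p'^{\otimes N}\|_1\le N\|p-p'\|_1$. By density in $L^1$, we may assume that
$$p(x,y)=\sum_{r,l}w_{rl}\,\mathbf 1_{I_r}(x)\,\gamma_\sigma(y-y_l),$$
a finite sum with disjoint bounded intervals $I_r$, weights $w_{rl}\ge0$, and $\sum_lw_{rl}>0$ for each $r$.

Cut each $I_r$ into $M$ equal pieces. Independently on each piece, let $f$ take the constant value $y_l$ with probability proportional to $w_{rl}$. Set $f=0$ elsewhere, and put $p_f(x,y)=p_X(x)\gamma_\sigma(y-f(x))$.

The densities $\mathbb E_f\,p_f^{\otimes N}$ and $p^{\otimes N}$ agree wherever $x_1,\dots,x_N$ lie in distinct pieces. The remaining event has probability at most $\binom N2/M$ under each. So their $L^1$ distance is at most $N^2/M$.

Finally, there are finitely many possible $p_f$, and each is an $L^1$ limit of elements of $\mathcal S_+$. Indeed, replacing $(p_X,f)$ by $(\tilde p_X,\tilde f)$ changes $p_f$ in $L^1$ by at most
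$$\|p_X-\tilde p_X\|_1+\sigma^{-1}\|p_X\|_\infty\|f-\tilde f\|_1 .$$
Finite Gaussian mixtures are dense among probability densities, and the allowed splines are dense in $L^1$. The statements for $\mathcal S_-$ follow by exchanging the variables. ∎

To prove the theorem, write $g[P]=\int g\,dP^{\otimes N}$. Choose densities $p_\pm$ with $g[p_+]\ge\mathbb E_{\Pi_+}g[P]$ and $g[p_-]\le\mathbb E_{\Pi_-}g[P]$. By Lemma 3, there are $P'\in\mathcal S_+$ with $g[P']\le g[p_-]+\eta$ and $P''\in\mathcal S_-$ with $g[P'']\ge g[p_+]-\eta$. The Mother distribution on $P'$ and $P''$ gives error
$$\tfrac12\big(1-g[P']+g[P'']\big)\ge\tfrac12\big(1-\mathbb E_{\Pi_-}g[P]+\mathbb E_{\Pi_+}g[P]\big)-\eta=1-R_{\mathscr M}(g)-\eta .\qquad∎$$

### B.7 Theorem 6

**Part 1.** Let $u$ be a real integrable function on $(\mathbb R^2)^N$, symmetric in its $N$ arguments. We claim that
$$u=u_+-u_-+r,\qquad\|r\|_1\le\tfrac12\|u\|_1,\tag{4}$$
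where $u_\pm$ are finite nonnegative combinations of densities $p^{\otimes N}$ with $p\in\mathcal S_\pm$. Their coefficients sum to at most $C_N\|u\|_1$, where $C_N=2^NN^N/N!$.

Average $u$ over the cells of a fine grid and discard all but finitely many cells. This approximates $u$ within $\|u\|_1/4$ by a sum $\sum_ic_i\,p_{i1}\otimes\dots\otimes p_{iN}$ of products of probability densities, with $\sum_i|c_i|\le\|u\|_1$. Symmetrizing the sum does not increase the error. The polarization identity
$$\operatorname{Sym}(p_1\otimes\dots\otimes p_N)=\frac1{N!}\sum_{\emptyset\ne A\subseteq\{1,\dots,N\}}(-1)^{N-|A|}\,|A|^N\Big(\frac1{|A|}\sum_{i\in A}p_i\Big)^{\otimes N}$$
turns it into a signed combination of tensor powers of densities, whose absolute coefficients sum to at most $C_N\|u\|_1$. Apply Lemma 3 with $\eta=1/(4C_N)$, using $\mathcal S_+$ for the positive terms and $\mathcal S_-$ for the negative terms. This proves (4).

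The remainder $r$ is symmetric, so we can iterate. The remainders tend to zero and the coefficients are summable. Hence $u=W_+-W_-$ exactly, where $W_\pm$ are countable nonnegative combinations of tensor powers from $\mathcal S_\pm$, of finite mass.

Take $u=-p_0^{\otimes N}$ with $p_0\in\mathcal S_+$. Then $p_0^{\otimes N}+W_+=W_-$. Both sides have the same positive mass. Normalizing the coefficients gives $\Pi_\pm$ with $\Pi_+^{(N)}=\Pi_-^{(N)}$.

**Part 2.** Choose a Schwartz probability density $b$ whose transform $\int b(x)e^{-2\pi i\xi x}dx$ is supported in $|\xi|<1/(N+1)$. For example, normalize the squared modulus of the transform of a narrow smooth bump. For $0\le r\le N$ and any real $\tau$, Poisson summation gives
$$\sum_{u\in\mathbb Z+\tau}b(u)\prod_{i=1}^rb(m_i-u)=\int b(u)\prod_{i=1}^rb(m_i-u)\,du,\tag{5}$$
because the transform of the integrand is supported in $(-1,1)$.

By the case $r=0$, the function $a_u(m)=b(m-u)$ is a law on $\mathbb Z$ for each real $u$. Likewise, the weights $b(u)$ define a law $\nu_\tau$ on $\mathbb Z+\tau$. By (5), the law of at most $N$ draws from $a_u$, with $u\sim\nu_\tau$, does not depend on $\tau$.

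The laws $a_u$ and $a_{u'}$ are translates when $u-u'\in\mathbb Z$. Since $b$ takes uncountably many values, we can fix $\tau$ with $b(-\tau)\notin b(\mathbb Z)$. Then $a_\tau$ is not a translate of $a_0$.

Given $(u_0,u_1,v_0,v_1)$, define $P$ as follows. Toss a fair coin $\epsilon\in\{0,1\}$, draw $m\sim a_{u_\epsilon}$ and $m'\sim a_{v_\epsilon}$ independently, and return $(X,Y)=(2m+\epsilon,\,2m'+\epsilon)$.

Under $\Pi_+$, draw the four parameters independently, with $u_1\sim\nu_\tau$ and the others from $\nu_0$. The two conditional laws of $Y$ are translates and those of $X$ are not, so $P\in\mathcal A_\to\setminus\mathcal A_\leftarrow$. Under $\Pi_-$, draw $v_1\sim\nu_\tau$ and the others from $\nu_0$, which gives $P\in\mathcal A_\leftarrow\setminus\mathcal A_\to$.

Given the $N$ coins, a sample splits into four independent groups of at most $N$ draws. By (5), their laws do not depend on the label, so $R_N^*=1/2$. All moments are finite because $b$ is Schwartz. The smoothing at the end of Section B.5 gives the continuous case. ∎

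### B.8 Theorem 7

Fix $G$ and a topological order. We have $P\in\mathcal A_G$ if and only if the following hold for every vertex $v$:

- (a) the pair $(X_{\mathrm{pa}(v)},X_v)$ belongs to $\mathcal A_\to$;
- (b) given $X_{\mathrm{pa}(v)}$, the variable $X_v$ is independent of the vector $W$ of the other earlier variables.

Necessity is immediate. Conversely, (a) and (b) make $E_v$ independent of all earlier variables, hence of all earlier noises. This gives joint independence.

Condition (a) is trivial when $v$ has no parents. Otherwise, Theorem 1 and the first paragraph of Section B.3 apply to the vector cause $X_{\mathrm{pa}(v)}$. So $\Pi^{(8)}$ determines whether (a) holds almost surely.

For (b), write $X=X_{\mathrm{pa}(v)}$, $Y=X_v$ and $z=(x,w,y)$. Put
$$\Psi_j(z_1,z_2)=K_j(x_1,x_2)\big[k((x_1,w_1,y_1),\cdot)-k((x_1,w_1,y_2),\cdot)\big].$$
If there are no parents, omit $x$ and take $K_j=\kappa=1$. The quantity $\mathbb E_P\langle\Psi_j(Z_1,Z_2),\Psi_j(Z_3,Z_4)\rangle$ lies in $[0,2\kappa^2]$. By Lemma 1 with response $(W,Y)$, it converges to the squared distance between the embeddings of
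$$p_X(x)^2\lambda(dx)\,P_x(dw,dy)\qquad\text{and}\qquad p_X(x)^2\lambda(dx)\,P_x(dw)\,P_x(dy).$$
This distance vanishes exactly when (b) holds. By dominated convergence, $\Pi^{(4)}$ determines the mean of the squared distance, and hence whether (b) holds almost surely. This proves the first statement.

For the second, append $d-2$ independent variables to the pairs of Theorem 4, each with a fixed bounded density of compact support. The resulting $\Pi_\pm$ are regular and satisfy $\Pi_+^{(7)}=\Pi_-^{(7)}$. For the graph $G$ whose only edge is $1\to2$, we have $\Pi_+(\mathcal A_G)=1$ and $\Pi_-(\mathcal A_G)=0$. ∎
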